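# How Far Can a Fourier-Based Diversity Score Be Inflated? Gaussian-Kernel FKEA with Public Frequencies

Claude

*Autonomous unpublished manuscript*

## Abstract

The FKEA method approximates the VENDI and RKE diversity scores using $r$ random Fourier frequencies. Its guarantee requires the data to be independent of the frequencies, which can fail when a benchmark publishes its seed or a model is tuned against the score. We ask by what factor FKEA can then overstate diversity. For the Gaussian kernel on $\mathbb R^d$ and $d\le r\le d^{O(1)}$, we prove that with high probability the worst factor at a fixed order $\alpha>1$ is $(1+d\,r^{-1/\alpha})^{\alpha/(\alpha-1)}$, up to polylogarithmic factors. This holds for $1<\alpha\le2$, for integer $\alpha$, for $\alpha=\infty$, and for every $\alpha>1$ when $r\le d^2$. In particular, about $d^2$ frequencies are necessary and sufficient to prevent inflation of RKE. At order one, the worst factor falls from linear in $r$ to polylogarithmic when $r$ is about $d$. For $\alpha>1$, the lower bound comes from an explicit distribution whose largest kernel eigenvalue FKEA fails to detect. The upper bounds hold simultaneously for all datasets, of any size and diameter.

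## 1 Introduction

The VENDI scores [1, 2] and the RKE score [3] measure the diversity of a generative model without a reference dataset. They exponentiate a Rényi entropy of the eigenvalues of a kernel matrix, and can be read as an effective number of modes. To make them scalable, Ospanov et al. [4] introduced *Fourier-based Kernel Entropy Approximation* (FKEA). It replaces the kernel by an average over $r$ random frequencies. For a fixed dataset of $n$ points, they show that the eigenvalues change by $O(\sqrt{\log n/r})$ in Euclidean norm, whatever the dimension $d$.

An evaluation score, however, is often fixed before the models it evaluates. A reproducible benchmark publishes its random seed, and a model trained against the score depends on the frequencies. One would like to strengthen the guarantee of [4] so that a single draw serves all datasets.

Understatement cannot be prevented, because a finite Fourier sum is almost periodic (Remark 1). But a submitted model gains from *overstatement*. The question is therefore whether a high FKEA score is evidence of high diversity, no matter how the data were chosen.

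We answer this question for the Gaussian kernel. Let $I_\alpha$ be the largest ratio, over all datasets, of the order-$\alpha$ FKEA score to the true score. Table 1 shows that $I_\alpha$ depends strongly on the order. RKE has a dimension-free guarantee in [4], yet needs about $d^2$ frequencies. The order-one score has no such guarantee there, yet needs only about $d$.

| Order $\alpha$ | Worst inflation $I_\alpha$ | Frequencies needed for polylogarithmic inflation |
|---|---|---|
| $1$ | $r$ if $r\le d/\log d$, and $1$ if $r\ge d\log^{10}r$ | $d$ |
| $1.5$ | $1+d^3/r^2$ | $d^{3/2}$ |
| $2$ (RKE) | $1+d^2/r$ | $d^2$ |
| $3$ | $1+\sqrt{d^3/r}$ | $d^3$ |
| $\infty$ | $d$ | more than any polynomial in $d$ |

*Table 1: All entries hold with high probability, up to polylogarithmic factors. The rows with $\alpha>1$ assume $d\le r\le d^{O(1)}$.*

The range $d<r<d^2$ is the practical one, since FKEA is run with thousands of frequencies on embeddings of dimension about a thousand. Our contributions are the following.

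- We construct an explicit distribution whose true top eigenvalue is at least about $d/r$, while all its FKEA eigenvalues are at most about $1/r$ (Theorem 1).
- We show that about $n+d$ frequencies approximate the normalized kernel matrices of all $n$-point datasets of bounded radius in trace norm (Theorem 2). Uniform entrywise bounds require about $nd$.
- We prove one-sided guarantees for all datasets (Theorem 3). They match the construction up to logarithms at every order $\alpha>1$, except possibly for non-integer $\alpha>2$ with $r>d^2$ (Corollary 1).

## 2 Related Work

**Guarantees for kernel entropy scores.** Ospanov and Farnia [5] relate FKEA to a truncated VENDI score, with a bound that has no $\log n$ factor. Avron et al. [6] give spectral approximation bounds for random Fourier features. Like [4], both works fix the data or its distribution before drawing the frequencies.

**Uniform approximation by Fourier features.** The closest earlier results bound the entrywise kernel error over a compact set [7, 8, 9]. Cherapanamjeri and Nelson [10], motivated by adaptively chosen inputs, prove such bounds for structured frequencies. Uniform guarantees are also known for pairwise kernel distances [11, 12] and for sketches of mixture models [13].

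On sets of polynomial diameter, the bound of Sriperumbudur and Szabó [9] is $\widetilde O(\sqrt{d/r})$. It certifies RKE values up to about $r/d$, and it bounds their inflation only by $\widetilde O(d)$, however large $r$ is. We show that the correct quantities are $\min\{r,(r/d)^2\}$ and $1+d^2/r$, with no assumption on the diameter.

**Attacks on scores and sketches.** Kynkäänniemi et al. [14] show empirically that FID can be improved without improving the samples. Hardt and Woodruff [15] attack linear sketches using adaptive queries. Our adversary knows the frequencies, but for $r\ge d$ the frequency map has no null space to exploit.

**Techniques.** Our construction is a version of the classical Riesz product, which we analyze through the Bakry–Émery criterion [16]. Lemma 3 is a one-sided variant of the restricted isometry estimates of Rudelson and Vershynin [17] and Haviv and Regev [18], and follows their use of Maurey's sampling method. We also use padded random partitions [19, 20] and Tropp's matrix Laplace transform method [21].

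## 3 Preliminaries

### 3.1 Kernel Entropy Scores and FKEA

A dataset $X=(x_1,\dots,x_n)$ is a finite sequence in $\mathbb R^d$, also viewed as an $n\times d$ matrix. After rescaling, the Gaussian kernel is $k(x,y)=e^{-\|x-y\|^2/2}$. The frequencies $\omega_1,\dots,\omega_r\sim\mathcal N(0,I_d)$ are independent and form the columns of $\Omega\in\mathbb R^{d\times r}$. FKEA uses the unit vectors

$$\widetilde\phi(x)=r^{-1/2}\big(\cos\omega_j^\top x,\ \sin\omega_j^\top x\big)_{j\le r}\in\mathbb R^{2r}.$$

Let $K(X)$ be the kernel matrix and $\widetilde K(X)$ the Gram matrix of the vectors $\widetilde\phi(x_i)$. Put $\rho=K/n$ and $\widetilde\rho=\widetilde K/n$, and let $\lambda$ and $\widetilde\lambda$ be their eigenvalues in decreasing order. Each matrix has the same nonzero spectrum as the uncentered covariance of the corresponding features.

We write $\Lambda_t(A)$ for the sum of the $t$ largest singular values of $A$, $\|A\|_p$ for its Schatten norm, and $\circ$ for the entrywise product. For $1<\alpha\le\infty$, let $\alpha'=\alpha/(\alpha-1)$, with $\infty'=1$. Then

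$$\mathrm{VENDI}_\alpha(X)=\|\lambda\|_\alpha^{-\alpha'},\qquad \mathrm{FKEA}_\alpha(X)=\|\widetilde\lambda\|_\alpha^{-\alpha'}.$$

At order one, the scores are the exponentials of the Shannon entropies $H(\lambda)$ and $H(\widetilde\lambda)$. RKE is $\mathrm{VENDI}_2$. Both scores are nonincreasing in $\alpha$, and $\mathrm{FKEA}_\alpha\le2r$.

### 3.2 Inflation

**Definition 1.** The inflation factor of the frequencies $\Omega$ is

$$I_\alpha=\sup_X\frac{\mathrm{FKEA}_\alpha(X)}{\mathrm{VENDI}_\alpha(X)},$$

where $X$ ranges over all datasets in $\mathbb R^d$. Thus $1\le I_\alpha\le 2r$.

**Remark 1.** The reverse ratio is unbounded for every $\Omega$. By Dirichlet's approximation theorem, there are arbitrarily long vectors $z$ with all $\omega_j^\top z$ arbitrarily close to $2\pi\mathbb Z$. For the dataset $(z,2z,\dots,nz)$, the true score then tends to $n$ and the FKEA score tends to $1$.

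Throughout, $\ell=\log r$. The letters $c,C$ denote positive absolute constants that may change between occurrences. The notation $\widetilde\Theta$ hides powers of $\ell$.

## 4 Datasets that Inflate FKEA Scores

Uniformly distributed points on a sphere of radius $R$ produce a kernel eigenvalue of at least $e^{-R^2}$. FKEA detects it because each cosine feature has mean close to $e^{-R^2/2}$. We reweight the sphere to cancel all $r$ means at once. The points remain on the sphere, so the true eigenvalue survives.

For a sufficiently small absolute constant $c_0>0$, set

$$\kappa=\frac{c_0}{\ell^2}\sqrt{\frac dr},\qquad R=\sqrt{2\log(1/\kappa)},\qquad \beta=\frac{2\kappa}{1+\kappa^4}.$$

Let $P_\Omega$ be the distribution on the sphere $\|x\|=R$ with density proportional to

$$\prod_{j=1}^r\big(1-\beta\cos\omega_j^\top x\big).\tag{1}$$

The difficulty is to show that the reweighting creates no new large FKEA eigenvalue. All proofs appear in Appendix A.

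**Theorem 1.** For every $s\ge1$ there is a constant $C_s$ such that the following holds for $d\ge C_s$ and $d\le r\le d^s$, with probability at least $1-C/\ell^2$ over $\Omega$. For each $n\ge r$, a dataset $X$ of $n$ independent samples from $P_\Omega$ satisfies, with probability at least $1-1/r$,

$$\lambda_1\ge \frac{c_0^2\,d}{r\ell^4}\qquad\text{and}\qquad\widetilde\lambda_1\le\frac{\ell^{C_s}}{r}.$$

Consequently, for all $1<\alpha\le\infty$,

$$\mathrm{VENDI}_\alpha(X)\le\big(Cr\ell^4/d\big)^{\alpha'}\qquad\text{and}\qquad\mathrm{FKEA}_\alpha(X)\ge r/\ell^{C_s}.$$

For example, take $r=d^{1.1}$. Up to logarithms, FKEA reports $d^{1.1}$ modes for a dataset whose RKE is at most $d^{0.2}$.

When $r$ is smaller than $d$, linear algebra gives an example that also applies at order one.

**Proposition 1.** If $r\le d/16$, then with probability at least $1-e^{-d/32}$ there is a dataset of $2r+1$ points with $\mathrm{FKEA}_\alpha=2r$ and $\mathrm{VENDI}_\alpha\le2(2r)^{40r/d}$ for all $\alpha\ge1$.

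## 5 Guarantees that Hold for All Datasets

We begin with a two-sided result for bounded data. The Bures distance [22] between positive semidefinite matrices is the metric

$$\mathcal B(A,A')=\inf\big\{\|F-F'\|_F:\ FF^\top=A,\ F'F'^\top=A'\big\}.$$

For matrices of unit trace, $\|A-A'\|_1\le2\mathcal B(A,A')$.

**Theorem 2.** Let $r\ge\max\{d,C\}$. With probability at least $1-1/r$, for all $n\ge1$, all $R\ge1$, and all $n$-point datasets $X$ contained in a ball of radius $R$,

$$\mathcal B\big(\widetilde\rho(X),\rho(X)\big)\le CR\,\ell^{3/2}\sqrt{\frac{n+d}{r}}.$$

A dataset has $nd$ parameters, so a direct union bound is too costly. Instead, we replace the true kernel by its approximation on one block of principal directions at a time. A block of $D$ directions involves about $(n+d)D$ parameters. Each of its directions has variance at most $R^2/D$, which improves concentration by the same factor $D$.

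For one-sided bounds, both the size and the radius of the dataset can be removed.

**Theorem 3.** Let $r\ge\max\{d,C\}$. With probability at least $1-2/r$, the following hold for all datasets in $\mathbb R^d$ and all $0<\epsilon\le1$.

(a) For every integer $p\ge2$ and for $p=\infty$,

$$\|\lambda\|_p\le(1+\epsilon)\|\widetilde\lambda\|_p+\frac{C\ell^3}{\epsilon^3}\cdot\frac dr.$$

(b) For every integer $t\ge1$,

$$\Lambda_t(\rho)\le(1+\epsilon)\Lambda_t(\widetilde\rho)+\frac{C\ell^6}{\epsilon^3}\Big(\frac dr+\sqrt{\frac tr}\Big).$$

Combining these bounds with Section 4 gives our main result.

**Corollary 1.** Each of the following holds with probability $1-o(1)$ as $d\to\infty$.

1. Fix $s\ge1$ and $1<\alpha\le\infty$, and let $d\le r\le d^s$. If $\alpha\le2$, or $\alpha\in\mathbb N\cup\{\infty\}$, or $r\le d^2$, then
$$I_\alpha=\widetilde\Theta\Big(\big(1+d\,r^{-1/\alpha}\big)^{\alpha'}\Big).$$
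The hidden factors depend on $s$ and $\alpha$. The lower bound holds for every $\alpha>1$.
2. For a fixed integer $p\ge2$, if $r/(d\ell^3)^p\to\infty$, then $I_p=1+o(1)$.
3. If $r\le d/\log d$, then $I_1=\Theta(r)$. If $r\ge d$ and $r\ge d\ell^{10}$, then $I_1\le C\ell^{18}$.

**Remark 2.** Theorem 3(a) shows how to report a score that cannot be appreciably inflated. On its event, every dataset satisfies

$$\mathrm{RKE}(X)\ge(1-\epsilon)\min\Big\{\mathrm{FKEA}_2(X),\ \frac{c\,\epsilon^8r^2}{d^2\ell^6}\Big\}.$$

For $d\le r\le d^2$ and constant $\epsilon<1$, Theorem 1 shows that this cap is optimal up to logarithms.

## 6 Conclusion

With public frequencies, the reliability of Gaussian-kernel FKEA depends on the embedding dimension. For orders in $[1,2]$ and for integer orders, about $d^\alpha$ frequencies are necessary and sufficient to keep inflation polylogarithmic. An evaluator with fewer frequencies can draw them after the data are submitted or, for RKE, cap the score as in Remark 2. It remains open whether the same threshold holds at non-integer orders above two, and whether designed frequencies can lower it.

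## Appendix A: Proofs

We use three standard facts repeatedly.

First, if $X$ lies in a ball of radius $R$, Jensen's inequality gives

$$\lambda_1\ge\frac1{n^2}\sum_{a,b}k(x_a,x_b)\ge\exp\Big(-\frac1{2n^2}\sum_{a,b}\|x_a-x_b\|^2\Big)\ge e^{-R^2}.\tag{2}$$

Second, by [23], if $r\ge d$ then $\|\Omega\|_\infty\le3\sqrt r$ except with probability $e^{-r/2}$. If $r\le d/16$, the least singular value of $\Omega$ is at least $\sqrt d/2$ except with probability $e^{-d/32}$.

Third, let $u_1,\dots,u_n$ be i.i.d. unit vectors in $\mathbb R^{2r}$, and put $M=\mathbb Eu_1u_1^\top$ and $\widehat M=\frac1n\sum_iu_iu_i^\top$. For $0<\epsilon\le1$,

$$\mathbb E\exp\Big(\epsilon n\,\lambda_{\max}\big(\widehat M-(1+\epsilon)M\big)\Big)\le2r.\tag{3}$$

Indeed, [21] shows that $\mathbb E\operatorname{Tr}e^{A+Y}\le\operatorname{Tr}\exp(A+\log\mathbb Ee^Y)$ for a fixed symmetric $A$ and a random symmetric $Y$. Apply this to one summand at a time, using

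$$\log\mathbb Ee^{\epsilon u_iu_i^\top}=\log\big(I+(e^\epsilon-1)M\big)\preceq\epsilon(1+\epsilon)M.$$

### A.1 Proof of Theorem 1

The lower bound on $\lambda_1$ is (2), since $e^{-R^2}=\kappa^2$. It remains to bound $\widetilde\lambda_1$. For $d\ge C_s$ we have $1\le R^2\le2\ell$, $\beta\le1/2$, and $16R^4\le d$. Write $P=P_\Omega$, and let $P_j$ be the distribution obtained by omitting the $j$th factor of (1). All these distributions are symmetric under $x\mapsto-x$.

**Step 1: Curvature.** The sphere has Ricci curvature $(d-2)/R^2$. Suppose that a distribution $Q\propto e^{-U}$ on it satisfies $\operatorname{Hess}U\succeq-\frac{d}{4R^2}I$. Then $\operatorname{Ric}+\operatorname{Hess}U\succeq \frac d{2R^2}I$. The Bakry–Émery criterion [16, Chapters 4–5] gives, for smooth $f$,

$$\operatorname{Var}_Qf\le\frac{2R^2}{d}\,\mathbb E_Q\|\nabla f\|^2,\qquad \mathbb E_Qe^{f-\mathbb E_Qf}\le\exp\Big(\frac{R^2\operatorname{Lip}(f)^2}{d}\Big).\tag{4}$$

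We claim that $P$ and every $P_j$ satisfy this Hessian condition with probability at least $1-1/r$.

For $P$, the potential is $U(x)=\sum_ju(\omega_j^\top x)$, where $u(y)=-\log(1-\beta\cos y)$. The first three derivatives of $u$ are bounded by $C\kappa$. For a unit vector $v\perp x$, differentiating twice along a great circle gives

$$\operatorname{Hess}U(x)[v,v]=\sum_jh_{x,v}(\omega_j),\qquad h_{x,v}(\omega)=u''(\omega^\top x)(\omega^\top v)^2-\frac{u'(\omega^\top x)\,\omega^\top x}{R^2}.$$

Each summand has mean zero, because $\mathbb Eu(\omega^\top x)$ is constant on the sphere. Each has subexponential norm at most $C\kappa$.

Take an $r^{-3}$-net of the pairs $(x,v)$, of size $e^{Cd\ell}$. By Bernstein's inequality, except with probability $r^{-3}$, the sum has absolute value at most $C\kappa(\sqrt{rd\ell}+d\ell)$ throughout the net. If $\|\Omega\|_\infty\le3\sqrt r$, the sum is $C\kappa r^{5/2}$-Lipschitz in $(x,v)$. Hence, for all $(x,v)$,

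$$|\operatorname{Hess}U(x)[v,v]|\le C\kappa\ell\sqrt{rd}=\frac{Cc_0d}{\ell}\le\frac d{4R^2},$$

provided $c_0$ is small enough. The same argument applies to each $P_j$, and a union bound proves the claim.

**Step 2: The means cancel.** Let $m_j=\mathbb E_P\cos\omega_j^\top x$. The choice of $\beta$ gives the identity

$$\cos y\,(1-\beta\cos y)=(\cos y-\kappa)-\tfrac\beta2(\cos2y-\kappa^4).$$

For $q=1,2$, put $T_q=\mathbb E_{P_j}\cos(q\,\omega_j^\top x)-\kappa^{q^2}$. Then

$$m_j=\frac{T_1-\frac\beta2T_2}{\mathbb E_{P_j}(1-\beta\cos\omega_j^\top x)},$$

and the denominator is at least $1/2$.

Let $\mathcal E_j$ be the event that $P_j$ satisfies the Hessian condition. Both $P_j$ and $\mathcal E_j$ are independent of $\omega_j$. For independent $x,y\sim P_j$, Gaussian integration gives

$$\mathbb E_{\omega_j}T_q^2=\kappa^{2q^2}\,\mathbb E_{x,y}\big[\cosh(q^2x^\top y)-1\big].$$

On $\mathcal E_j$, apply the second inequality of (4) to the mean-zero functions $x\mapsto\pm q^2x^\top y$. The last expectation is then at most $e^{q^4R^4/d}-1\le32R^4/d$. Therefore

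$$\mathbb E\sum_j\mathbf 1_{\mathcal E_j}m_j^2\le Cr\kappa^2R^4/d\le C/\ell^2.$$

By Markov's inequality and Step 1, $\sum_jm_j^2\le1$ with probability at least $1-C/\ell^2$. The sine features have mean zero by symmetry.

**Step 3: No other eigenvalue is large.** List the vectors $\pm\omega_j$ as $\xi_1,\dots,\xi_{2r}$, and define

$$z(x)=(e^{i\xi_a^\top x})_{a\le2r},\qquad \mu=\mathbb E_Pz,\qquad\Gamma=\mathbb E_Pzz^*,\qquad G=(\xi_a^\top\xi_b/d)_{a,b}.$$

The matrix $\mathbb E_P\widetilde\phi\widetilde\phi^\top$ is unitarily equivalent to $\Gamma/(2r)$, and Step 2 gives $\|\mu\|^2\le2$.

For $w\in\mathbb C^{2r}$, apply the first inequality of (4) to the real and imaginary parts of $w^*z(x)$. Bounding the spherical gradient by the Euclidean gradient yields

$$\Gamma\preceq\mu\mu^*+2R^2\,G\circ\Gamma.$$

Entrywise multiplication by $G\succeq0$ preserves the semidefinite order. We may therefore iterate $q=\lceil4s\rceil$ times:

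$$\Gamma\preceq\sum_{i=0}^{q-1}(2R^2)^i\,G^{\circ i}\circ\mu\mu^*+(2R^2)^q\,G^{\circ q}\circ\Gamma.\tag{5}$$

Since $r\le d^s$, Gaussian tail bounds show that, except with probability $1/r$, all $\|\omega_j\|^2\le2d$ and all $|\omega_i^\top\omega_j|\le d^{3/4}$ for $i\ne j$. On this event, $G^{\circ i}\circ\mu\mu^*$ is positive semidefinite with trace at most $2^{i+1}$.

Each row of $G^{\circ q}\circ\Gamma$ has two entries of modulus at most $2^q$. Its other entries have modulus at most $d^{-q/4}\le1/r$. The operator norm of this matrix is therefore at most $2^{q+1}+2$, and (5) gives $\|\Gamma\|_\infty\le6(8\ell)^q$.

**Step 4: Sampling.** Apply (3) with $\epsilon=1$ and Markov's inequality. With probability at least $1-1/r$ over the sample,

$$\widetilde\lambda_1\le\frac{\|\Gamma\|_\infty}{r}+\frac{\log(2r^2)}{n}\le\frac{\ell^{C_s}}r.$$

The bounds on the scores follow from $\mathrm{VENDI}_\alpha\le\lambda_1^{-\alpha'}$ and $\mathrm{FKEA}_\alpha\ge1/\widetilde\lambda_1$. ∎

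### A.2 Proof of Proposition 1

Let $n=2r+1$, and suppose the least singular value of $\Omega$ is at least $\sqrt d/2$. For each $a\le n$, reduce the phases $(2\pi aj/n)_{j\le r}$ modulo $2\pi$ to a vector $\theta_a\in[-\pi,\pi]^r$. The equation $\Omega^\top x_a=\theta_a$ has a solution with $\|x_a\|^2\le4\pi^2r/d\le40r/d$.

Every off-diagonal entry of $\widetilde K$ equals $-1/(2r)$. Thus $\widetilde\rho$ has $2r$ eigenvalues equal to $1/(2r)$. On the other hand, (2) gives $1-\lambda_1\le40r/d$, and so

$$H(\lambda)\le\log2+(1-\lambda_1)\log(2r)\le\log 2+(40r/d)\log(2r).\qquad∎$$

### A.3 Proof of Theorem 2

**Lemma 1.** Let $A,A'$ be positive semidefinite $n\times n$ matrices.

1. For all $t$, $|\Lambda_t(A)^{1/2}-\Lambda_t(A')^{1/2}|\le\mathcal B(A,A')$.
2. If $M\succeq0$ has unit diagonal, then $\mathcal B(A\circ M,A'\circ M)\le\mathcal B(A,A')$.
3. If all diagonal entries of $A$ equal $1/n$, then $\mathcal B(A\circ K(Z),A\circ K(Z'))\le\|Z-Z'\|_F/\sqrt n$.
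4. If $\widehat A$ is the average of $r$ independent positive semidefinite $n\times n$ matrices $A_j$ of unit trace, then $\mathbb E\,\mathcal B(\widehat A,\mathbb E\widehat A)^2\le n/r$.

*Proof.* For part 1, $\Lambda_t(FF^\top)^{1/2}$ is the maximum of $\|\Pi F\|_F$ over orthogonal projections $\Pi$ of rank at most $t$.

For part 2, write $M$ as the Gram matrix of unit vectors, and tensor the rows of $F$ and $F'$ with these vectors. For part 3, tensor the rows of a factor of $A$ with Gaussian-kernel features, and use $2-2k(z,z')\le\|z-z'\|^2$.

Part 4 is the matrix form of the comparison between the Hellinger and $\chi^2$ distances. Put $A=\mathbb E\widehat A$ and restrict to its range, which almost surely contains the range of every $A_j$. Let $(a_i,u_i)$ and $(b_h,v_h)$ be the eigenpairs of $\widehat A$ and $A$. Then

$$\|\widehat A^{1/2}-A^{1/2}\|_F^2=\sum_{i,h}(\sqrt{a_i}-\sqrt{b_h})^2\langle u_i,v_h\rangle^2\le\sum_{i,h}\frac{(a_i-b_h)^2}{b_h}\langle u_i,v_h\rangle^2=\operatorname{Tr}\big[A^{-1}(\widehat A-A)^2\big].$$

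By independence and $A_j^2\preceq A_j$, the expectation is at most $r^{-2}\sum_j\operatorname{Tr}(A^{-1}\mathbb EA_j)\le n/r$. ∎

*Proof of Theorem 2.* For $\Theta\in\mathbb R^{n\times r}$, put $F(\Theta)=(nr)^{-1/2}[\cos\Theta,\ \sin\Theta]$, with the functions applied entrywise. Then $\widetilde\rho(X)=F(X\Omega)F(X\Omega)^\top$ and

$$\|F(\Theta)-F(\Theta')\|_F\le\|\Theta-\Theta'\|_F/\sqrt{nr}.\tag{6}$$

**One block.** Fix $n$, $D$ and $R$. Let $\mathcal F$ be the family of pairs $(Y,Z)$ of $n\times d$ matrices, each of rank at most $D$, such that

$$YZ^\top=0,\qquad\|Y\|_F\le R\sqrt n,\qquad\|Z\|_\infty\le R\sqrt{n/D}.$$

Define $\delta(Y,Z)=\mathcal B\big(\widetilde\rho(Y+Z),\ \widetilde\rho(Y)\circ K(Z)\big)$.

For a fixed pair, $Y\Omega$ and $Z\Omega$ are independent. Condition on $Y\Omega$. Then $\widetilde\rho(Y+Z)$ is an average of $r$ independent positive semidefinite matrices of unit trace, and its mean is $\widetilde\rho(Y)\circ K(Z)$. By Lemma 1(4), the conditional mean of $\delta$ is at most $\sqrt{n/r}$.

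Conditionally, $Z\Omega$ has the law of $Z\Omega'$ for a fresh Gaussian matrix $\Omega'$. By (6), $\delta$ is $R/\sqrt{Dr}$-Lipschitz in $\Omega'$. Gaussian concentration gives

$$\Pr\big[\delta(Y,Z)>\sqrt{n/r}+y\big]\le\exp\big(-Dr\,y^2/(2R^2)\big).\tag{7}$$

**Uniformity.** A matrix of rank at most $D$ and Frobenius norm at most one can be written as $UV^\top$, where $U,V$ have $D$ columns, $\|U\|_F\le1$ and $\|V\|_\infty\le1$. Covering these two norm balls shows that $\mathcal F$ contains a Frobenius net of mesh $R\sqrt{n/r}$ and size $\exp(C(n+d)D\ell)$.

If $\|\Omega\|_\infty\le3\sqrt r$, then (6) and Lemma 1(2,3) show that moving to the nearest net point changes $\delta$ by at most $CR/\sqrt r$. Apply (7) on the net. Apart from the event $\|\Omega\|_\infty>3\sqrt r$ and a further event of probability $r^{-10(n+d)}$, we obtain

$$\sup_{\mathcal F}\delta\le CR\sqrt{(n+d)\ell/r}.\tag{8}$$

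Take a union bound over all $n$, all powers of two $D\le d$, and all powers of two $1\le R\le2\sqrt r$. The total failure probability is at most $1/r$. These radii suffice, since the theorem is trivial for $R>\sqrt r$.

**Combining the blocks.** Both kernels are shift-invariant, so we may assume $\|X\|_F\le R\sqrt n$. For $0\le b\le m=\lfloor\log_2d\rfloor$, let $Z_b$ be the sum of the singular components of $X$ with indices in $[2^b,2^{b+1})$. Let $Y_b=\sum_{a<b}Z_a$.

The $2^b$th singular value of $X$ is at most $R\sqrt{n/2^b}$. Hence $(Y_b,Z_b)\in\mathcal F$ with $D=2^b$. Define

$$\rho_b=\widetilde\rho(Y_b)\circ K(X-Y_b).$$

Then $\rho_0=\rho(X)$ and $\rho_{m+1}=\widetilde\rho(X)$. Since the blocks have orthogonal row spaces, $K(X-Y_b)=K(Z_b)\circ K(X-Y_{b+1})$. Lemma 1(2) removes the common factor $K(X-Y_{b+1})$ and gives

$$\mathcal B(\rho_{b+1},\rho_b)\le\delta(Y_b,Z_b).$$

Summing (8) over the $m+1\le C\ell$ blocks proves the theorem. ∎

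### A.4 Proof of Theorem 3

The first lemma reduces arbitrary data to clusters of small diameter. It holds for every $\Omega$.

**Lemma 2.** Let $\mathsf N$ be $\Lambda_t$ with $t\le2r$, or a Schatten $p$-norm with $p\ge2$. For every dataset $X$ and $0<\epsilon\le1$, there are datasets $X_h$ of diameter at most $\Delta=128\ell^{3/2}/\epsilon$ and weights $w_h\ge0$ with $\sum_hw_h\le1$ such that

$$\mathsf N(\rho(X))\le e^\epsilon\,\mathsf N\Big(\bigoplus_hw_h\rho(X_h)\Big)+\frac Cr,\qquad \mathsf N\Big(\bigoplus_hw_h\widetilde\rho(X_h)\Big)\le\mathsf N(\widetilde\rho(X))+\frac Cr.$$

*Proof.* Note that $\mathsf N\le\sqrt{2r}\,\|\cdot\|_F$. Sample $m=r^4$ points from $X$ with replacement. For each of the two feature maps, the expected squared Frobenius error of the sample covariance is at most $1/m$. Some sample therefore changes both $\mathsf N(\rho)$ and $\mathsf N(\widetilde\rho)$ by at most $C/r$. Replace $X$ by this sample.

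We use the following consequence of [20, Lemma 3.1]. A metric space with at most $m$ points has a random partition into sets of diameter at most $\Delta$ such that, for $a\le\Delta/8$, each ball of radius $a$ lies within one part with probability at least $m^{-16a/\Delta}$. For $a=2\sqrt\ell$, this lower bound equals $e^{-\epsilon}$.

Let $J$ be the set of indices whose balls lie within one part, and let $\phi$ be the feature map of $k$. Then

$$\mathbb E\,\frac1m\sum_{i\in J}\phi(x_i)\phi(x_i)^\top\succeq\frac{e^{-\epsilon}}m\sum_{i\le m}\phi(x_i)\phi(x_i)^\top.$$

By convexity and monotonicity of $\mathsf N$, some partition has $\mathsf N(\rho_{J,J})\ge e^{-\epsilon}\mathsf N(\rho)$. Let the $X_h$ be its nonempty parts restricted to $J$, and put $w_h=|X_h|/m$.

Kernel values between different $X_h$ are at most $e^{-a^2/2}=r^{-2}$. Deleting them changes $\rho_{J,J}$ by at most $r^{-2}$ in Frobenius norm, which proves the first inequality. The second holds because passing to a principal submatrix, and then to its diagonal blocks, cannot increase a unitarily invariant norm. ∎

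**Lemma 3.** Let $r\ge\max\{d,C\}$. With probability at least $1-1/r$, for all datasets in a ball of radius $r$, all entrywise nonnegative vectors $v$, and all $\epsilon\in[r^{-1/3},1]$,

$$v^\top Kv\le(1+\epsilon)\,v^\top\widetilde Kv+\eta\,(\mathbf 1^\top v)^2,\qquad\text{where }\eta=\frac{C\ell^3d}{\epsilon^3r}.$$

*Proof.* Normalize $\mathbf 1^\top v=1$, center the ball at the origin, and fix an $r^{-2}$-net of the ball with at most $(3r^3)^d$ points. If $\|\Omega\|_\infty\le3\sqrt r$, both kernels are 3-Lipschitz in each argument. We may thus assume that the data lie in the net, at a cost of $C/r^2$.

Let $\gamma$ be the standard Gaussian measure and $\gamma_r$ the empirical measure of the frequencies. For $f(\omega)=|\sum_av_ae^{i\omega^\top x_a}|$, we have

$$v^\top Kv=\int f^2\,d\gamma,\qquad v^\top\widetilde Kv=\int f^2\,d\gamma_r.$$

Let $\mathcal S_N$ be the family of sets $\{g\ge b\}$, where $b\in r^{-2}\mathbb Z\cap[0,1]$ and $g(\omega)=|\frac1N\sum_{h\le N}e^{i\omega^\top y_h}|$ for net points $y_h$. Then $\log|\mathcal S_N|\le CNd\ell$. By the lower Chernoff bound and a union bound, except with probability $1/(2r)$,

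$$\gamma(S)\le\gamma_r(S)+\sqrt{C\gamma(S)Nd\ell/r}\qquad\text{for all }N\text{ and all }S\in\mathcal S_N.$$

With $\theta=\epsilon/20$, this implies

$$(1-\theta)\gamma(S)\le\gamma_r(S)+CNd\ell/(\theta r).\tag{9}$$

Fix $y\in[r^{-1/2},1]$, and sample $N=\lceil C\ell/(\theta y)^2\rceil$ data points with probabilities $v$. By Hoeffding's inequality and averaging, some resulting $g$ satisfies $|g-f|\le\theta y$ outside a set of $(\gamma+\gamma_r)$-measure at most $1/r$.

Choose a grid value $b\in[(1-2\theta)y,(1-\theta)y]$. Outside the exceptional set, $f\ge y$ implies $g\ge b$, which implies $f\ge(1-3\theta)y$. Hence (9) gives

$$(1-\theta)\,\gamma(f\ge y)\le\gamma_r\big(f\ge(1-3\theta)y\big)+\frac{Cd\ell^2}{\theta^3y^2r}.$$

Multiply by $2y$ and integrate over $[r^{-1/2},1]$ to obtain

$$(1-\theta)\Big(\int f^2d\gamma-\frac1r\Big)\le(1-3\theta)^{-2}\int f^2d\gamma_r+\frac{Cd\ell^3}{\theta^3r}.$$

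The lemma follows because $(1-\theta)^{-1}(1-3\theta)^{-2}\le1+\epsilon$. ∎

*Proof of Theorem 3.* Assume the events of Theorem 2 and Lemma 3. Both claims are trivial for $\epsilon<r^{-1/3}$, so assume $\epsilon\ge r^{-1/3}$. Then $\Delta\le r$ for large $r$. It suffices to prove the claims with $1+C\epsilon$ in place of $1+\epsilon$ and then rescale $\epsilon$.

**Part (a).** First consider a dataset of diameter at most $\Delta$. The identity

$$k(x,y)=(2/\pi)^{d/2}\int e^{-\|x-u\|^2}e^{-\|y-u\|^2}\,du$$

writes $\rho$ as an integral of matrices $vv^\top$ with $v\ge0$. The identity matrix is a sum of such matrices. Since $\rho$ has nonnegative entries, the map $W\mapsto\rho W\rho$ preserves such representations. Thus $\rho^{p-1}$ has one for every integer $p\ge2$.

Integrate Lemma 3 over this representation and apply Hölder's inequality:

$$\|\rho\|_p^p\le(1+\epsilon)\operatorname{Tr}(\widetilde\rho\,\rho^{p-1})+\frac\eta n\mathbf 1^\top\rho^{p-1}\mathbf 1\le\big((1+\epsilon)\|\widetilde\rho\|_p+\eta\big)\|\rho\|_p^{p-1}.$$

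Therefore $\|\rho\|_p\le(1+\epsilon)\|\widetilde\rho\|_p+\eta$.

For a general dataset, apply this to the clusters of Lemma 2. Minkowski's inequality and $\|w\|_p\le1$ give

$$\Big\|\bigoplus_hw_h\rho(X_h)\Big\|_p\le(1+\epsilon)\Big\|\bigoplus_hw_h\widetilde\rho(X_h)\Big\|_p+\eta.$$

Lemma 2 now proves (a) for finite $p$. The constants do not depend on $p$, so the case $p=\infty$ follows by taking a limit.

**Part (b).** We may assume $t\le2r$, since otherwise $\Lambda_t(\widetilde\rho)=1$. Let $Y$ have diameter at most $\Delta$, and let $Y'$ consist of $n=\lceil\sqrt{tr}\rceil$ points sampled from $Y$ with replacement. With $\Omega$ fixed, we have

$$\Lambda_t(\rho(Y))\le\mathbb E\Lambda_t(\rho(Y')),$$

$$\Lambda_t(\rho(Y'))\le(1+\epsilon)\Lambda_t(\widetilde\rho(Y'))+\frac{C\Delta^2\ell^3(n+d)}{\epsilon r},$$

$$\mathbb E\Lambda_t(\widetilde\rho(Y'))\le(1+\epsilon)\Lambda_t(\widetilde\rho(Y))+\frac{t\log(2r)}{\epsilon n}.$$

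The first inequality is convexity of $\Lambda_t$ in the feature covariance. The second holds for every $Y'$, by Theorem 2, Lemma 1(1), and $(a+b)^2\le(1+\epsilon)a^2+2b^2/\epsilon$. The third follows from (3) and Jensen's inequality.

Both $n/r$ and $t/n$ are at most $2\sqrt{t/r}$. Together, the three inequalities prove (b) for $Y$.

For a general dataset, take the clusters of Lemma 2. Choose integers $t_h\ge0$ with $\sum_ht_h\le t$ and

$$\Lambda_t\Big(\bigoplus_hw_h\rho(X_h)\Big)=\sum_hw_h\Lambda_{t_h}(\rho(X_h)).$$

Apply the bounded case to each term. We have $\sum_hw_h\sqrt{t_h}\le\sqrt t$ and $\sum_hw_h\Lambda_{t_h}(\widetilde\rho(X_h))\le\Lambda_t(\bigoplus_hw_h\widetilde\rho(X_h))$. Lemma 2 completes the proof. ∎

### A.5 Proof of Corollary 1

**Orders above one.** Theorem 1 gives, up to logarithmic factors,

$$I_\alpha\ge r(d/r)^{\alpha'}=(d\,r^{-1/\alpha})^{\alpha'}.$$

Together with $I_\alpha\ge1$, this proves the lower bound in item 1.

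For the upper bounds, note that $I_\alpha^{1/\alpha'}=\sup_X\|\lambda\|_\alpha/\|\widetilde\lambda\|_\alpha$ and $\|\widetilde\lambda\|_\alpha\ge(2r)^{1/\alpha-1}$. Theorem 3(a) therefore gives

$$I_p^{1/p'}\le1+\epsilon+C\epsilon^{-3}\ell^3\,d\,r^{-1/p}.$$

This proves item 1 for integer orders and for $\alpha=\infty$. Letting $\epsilon\to0$ slowly proves item 2.

For the remaining cases, define $b_i=(ir)^{-1/2}$ for $i\le2r$. Since $\sum_{i\le t}b_i\ge\sqrt{t/r}$ for $t\le 2r$, Theorem 3(b) with $\epsilon=1$ shows that $\lambda$ is weakly majorized by $2\widetilde\lambda+C\ell^6\big((d/r)e_1+b\big)$. Hence

$$\|\lambda\|_\alpha\le2\|\widetilde\lambda\|_\alpha+C\ell^6\big(d/r+\|b\|_\alpha\big).$$

We have $\|b\|_2\le C\sqrt{\ell/r}$. If $\alpha\le2$, Hölder's inequality gives $\|b\|_\alpha\le C\sqrt\ell\,r^{1/\alpha-1}$. If $\alpha\ge2$ and $r\le d^2$, then $\|b\|_\alpha\le\|b\|_2\le C\sqrt\ell\,d/r$. Dividing by $\|\widetilde\lambda\|_\alpha$ completes item 1.

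**Order one.** The first claim of item 3 follows from Proposition 1. For the second, apply Theorem 3(b) with $\epsilon=1/\ell$. Since $r\ge d\ell^{10}$, there is $M=C\ell^9\ge1$ such that

$$\Lambda_t(\rho)-\Lambda_t(\widetilde\rho)\le C/\ell+M\sqrt{t/r}\qquad\text{for all }t\ge0.$$

If $r\le M^2$, then $I_1\le2r\le2M^2$ and we are done. Otherwise, put $\tau_0=M^2/r<1$ and define

$$g(\tau)=\sum_i\min\{\lambda_i,\tau\}=\min_{t\ge0}\big(t\tau+1-\Lambda_t(\rho)\big).$$

Define $\widetilde g$ in the same way from $\widetilde\lambda$. Integrating term by term gives $H(\lambda)+1=\int_0^1g(\tau)\,d\tau/\tau$, and likewise for $\widetilde\lambda$.

The minimum defining $g(\tau)$ is attained at some $t\le1/\tau$. Therefore $\widetilde g(\tau)-g(\tau)\le C/\ell+M/\sqrt{r\tau}$. Also $\widetilde g(\tau)\le\min\{1,2r\tau\}$. It follows that

$$H(\widetilde\lambda)-H(\lambda)\le\int_0^{\tau_0}\min\{1,2r\tau\}\frac{d\tau}\tau+\int_{\tau_0}^1\Big(\frac C\ell+\frac M{\sqrt{r\tau}}\Big)\frac{d\tau}\tau\le\log(2M^2)+C.$$

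Hence $I_1\le C\ell^{18}$. ∎

## Appendix B: Limitations

**Orders and kernels.** For non-integer $\alpha>2$ with $r>d^2$, we prove the lower bound but no matching upper bound. All results concern the Gaussian kernel with independent Gaussian frequencies.

**Practical scope.** The bounds are asymptotic, their logarithmic factors are not optimized, and we report no experiments. The constructions live in the embedding space, and we do not show that a particular image or text encoder can realize them. They do not affect evaluations in which the frequencies are drawn independently of the data, which is the setting analyzed in [4].
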